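# An approximation scheme for dynamic mean-variance portfolio analysis under model risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn, Parpas, Rustem and Fonseca used a scenario tree to bound the least worst-case variance of a dynamic long-only portfolio with proportional transaction costs, and converted the tree solution into an implementable strategy. Their theorem requires bounded, serially independent returns and gives no error estimate, and the tree grows exponentially with the horizon. For finitely many serially independent or regime-switching models with square-integrable returns, we obtain such a bound and such a strategy, with additive error $\varepsilon$, from linear programs of size $(NHDM/(\varepsilon\Delta))^{O(d+M/\varepsilon)}$. Here $N$, $H$ and $D$ count assets, periods and regimes, $M$ bounds the growth of second moments, $\Delta>0$ is the slack in the return target, and $d\le D$ is a dimension of the ambiguity set. For fixed $\varepsilon$, $d$ and $M$, the size is thus polynomial in the numbers of assets, periods and models. Two examples show that exponential dependence on $1/\varepsilon$ and on $d$ is unavoidable for classes of schemes that contain ours.

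## 1 INTRODUCTION

Consider an investor who divides one unit of capital among $N$ assets and may revise the allocation at the start of each of $H$ periods. Short sales are excluded, and trades incur proportional costs. The investor knows only that the returns follow one of the rival models in a finite set $\mathcal A$. If $Y$ denotes terminal wealth in excess of a benchmark, the robust version of the problem of Markowitz (1952) is:

$$
\begin{aligned}
\text{minimize}\quad & \max_{P\in\mathcal A}\operatorname{Var}_P(Y)\\
\text{s.t.}\quad & \mathrm E_P(Y)\ge\rho\quad\forall P\in\mathcal A
\end{aligned}
\tag{$\mathcal P(\rho)$}
$$

Minimization is over dynamic trading strategies. We write $v(\rho)$ for the optimal value, which is $+\infty$ if the problem is infeasible.

Kuhn *et al* (2009) replace the returns by a scenario tree and solve the resulting problem $\mathcal P^u$. Their main result, Theorem 5.4, shows that the conditional expectation of the tree solution given the true returns is a feasible strategy, whose excess wealth $\hat Y$ satisfies:

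$$
v(\rho)\le\max_{P\in\mathcal A}\operatorname{Var}_P(\hat Y)\le\inf\mathcal P^u
\tag{1.1}
$$

This guarantee has three limitations. First, the returns must be bounded and serially independent. Second, the gap in (1.1) is not estimated. Third, the tree has at least $(N+1)^H$ scenarios when the returns have full-dimensional support. Dynamic programming offers no direct remedy, since transaction costs force one to record the holding in every asset.

Convergent tree bounds have been studied further by Kuhn (2009) and Maggioni and Pflug (2019), and quantitative tree approximations by Pflug and Pichler (2026). These trees also grow exponentially with the horizon, as does the complexity bound of Lan and Zhou (2021) for stochastic approximation. Dual dynamic programming has iteration bounds that are polynomial in the horizon but exponential in the state dimension, see Lan (2022) and Leclère (2026). Zhang and Sun (2020) treat ambiguity in this framework when the distribution may be chosen separately in each period. The method of Zhang and Jaillet (2025) has no explicit dependence on the dimension, but its bound is exponential in the horizon when the total error is fixed. Polynomial schemes are known for optimal stopping (Goldberg and Chen (2018)) and for certain dynamic programs with scalar states (Halman and Nannicini (2019)). For portfolios with transaction costs, Brown and Smith (2011) assess heuristics by dual bounds, and Cousin *et al* (2023) use Wiener chaos expansions. We know of no earlier a priori guarantee for $\mathcal P(\rho)$ that is polynomial in both $N$ and $H$ at fixed accuracy, even for a single model.

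The main contribution of this paper is such a guarantee. For every integer $L\ge2$ and every $\tau\in(0,1]$, we solve a short sequence of linear programs and obtain a feasible strategy and a number $t$ with:

$$
v(\rho)\le\max_{P\in\mathcal A}\operatorname{Var}_P(\hat Y)\le t\le v(\rho+\tau)+\frac{2M}{L}+\tau
$$

provided that the target $\rho+\tau$ is attainable. The programs have size $(NHDLM/\tau)^{O(L+d)}$. The parameters $D$, $M$ and $d$ are defined in Section 2. The returns need only be square-integrable, and each model may have finitely many hidden regimes. Theorem 5.4 of Kuhn *et al* (2009) is stated for an abstract class of stochastic programs. Our improvement concerns the portfolio problem for which it was devised, and not that whole class.

The idea is to discretize the investor's capital rather than the market. We split the capital into $L$ lots, each held in one asset at a time, and show that the necessary number of lots depends on the accuracy and on $M$ only. Several ingredients are borrowed. Averaging out an auxiliary randomization is the device of Kuhn (2008) and Kuhn *et al* (2009). Mixtures of single-asset switching strategies appear in Singer (1997). The rate $1/L$ comes from Maurey's sampling argument (Pisier (1981)), and Bomze and de Klerk (2002) obtain an analogous rate for static quadratic programs on the simplex. Our exchange argument is a variant of the greedy approximation of Jones (1992). We also use auxiliary centers for the variance (Li and Ng (2000)), belief grids (Lovejoy (1991)) and occupation measures (Altman (1999)).

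Section 2 specifies the problem. Section 3 reformulates it in terms of lots. Section 4 constructs the linear programs and proves the main result. Section 5 shows that neither term in the exponent can be dispensed with in schemes of this kind.

## 2 ROBUST DYNAMIC PORTFOLIO OPTIMIZATION

Throughout, $e$ is the vector of ones, $e_n$ is a unit vector, and $\odot$ is the componentwise product. The symbol $|\cdot|$ denotes the sum of the absolute values of the entries of a vector or array.

Let $\xi_h\in\mathbb R^N_+$ be the vector of price relatives in period $h$, let $\xi^h=(\xi_1,\dots,\xi_h)$, and let $\mathcal F=\sigma(\xi^H)$. The initial portfolio $w^0\ge0$ satisfies $e^\top w^0=1$. If $c_s$ and $c_b$ are the cost rates for sales and purchases, we set $\kappa=(1-c_s)/(1+c_b)\in(0,1]$.

A *strategy* prescribes purchases $b_h$, sales $s_h$ and holdings $w_h^-$, $w_h^+$ before and after trading. These are non-negative Borel functions of $\xi^{h-1}$ with $w_1^-=w^0$ and:

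$$
w_h^+=w_h^-+b_h-s_h,\qquad e^\top b_h=\kappa\,e^\top s_h,\qquad w_{h+1}^-=\xi_h\odot w_h^+
\tag{2.1}
$$

We impose the constraints on every path. Imposing them almost surely under each model gives the same problem, because trading can be stopped at the first violation.

The benchmark is a fixed position in asset $N$, with value $B_h=\beta\prod_{k\le h}\xi_{N,k}$ for some $\beta\in[0,1]$. The excess wealth is $Y=e^\top w_{H+1}^--B_H$. For $\beta=1$ and $\beta=0$ we recover the index benchmark and the zero benchmark of Kuhn *et al* (2009). Since the strategies form a convex set on which $Y$ is affine, $v$ is convex and non-decreasing.

We impose two conditions.

**(A1)** The set $\mathcal A$ consists of $K<\infty$ models. Each model $P$ has a finite set $I_P$ of unobserved regimes and an initial distribution on $I_P$. Given the past and the current regime $i$, the next regime and the return $\xi_h$ have a joint law $G_h(i;i',dr)$ on $I_P\times\mathbb R_+^N$. The sets $I_P$ are disjoint and contain $D$ regimes in total.

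**(A2)** There is a finite $M$ with $\prod_{h=1}^H m_{P,h}\le M$ for all $P\in\mathcal A$, where:

$$
m_{P,h}=\max\Big\{1,\ \max_{i\in I_P}\max_{1\le n\le N}\sum_{i'}\int r_n^2\,G_h(i;i',dr)\Big\}
$$

Serial independence is the case of one regime per model, so that $D=K$. Condition (A2) holds for some $M\ge1$ whenever all the laws $G_h$ have finite second moments. If prices are geometric Brownian motions on $[0,T]$, we may take $M=\exp(T\max\{0,2\mu+\sigma^2\})$, where $\mu$ and $\sigma$ bound the drifts and volatilities. This value depends neither on $N$ nor on the number of trading dates.

It is convenient to work under a single reference measure. Put $Q_h=D^{-1}\sum_{i,i'}G_h(i;i',\cdot)$ and $Q=Q_1\otimes\dots\otimes Q_H$. Let $A_h(r)$ be the $D\times D$ matrix whose $(i',i)$ entry is the density of $G_h(i;i',\cdot)$ with respect to $Q_h$. Entries that link different models are zero. Stack the initial distributions into a vector $f_0$, and set $f_h=A_h(\xi_h)f_{h-1}$.

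The sum $f_h(I_P)$ of the entries indexed by $I_P$ is then the density of $\xi^h$ under $P$ with respect to $Q$. Moreover, $|A_h(r)e_i|\,Q_h(dr)$ is the law of the return in regime $i$. With the convention $r_0=1$, the Cauchy–Schwarz inequality gives:

$$
\int r_nr_{n'}\,|A_h(r)e_i|\,Q_h(dr)\le m_{P,h}\qquad\text{for } i\in I_P,\ 0\le n,n'\le N
\tag{2.2}
$$

Finally, we define the *dimension* $d$ of the ambiguity set. One may always take $d=D$. Suppose, however, that all models are serially independent, so that $A_h(r)$ is diagonal. Suppose also that there are a linear subspace $\mathcal U\subset\mathbb R^K$ containing $e$ and vectors $\psi_h\in\mathbb R^K$ such that:

$$
\big(\log A_h(r)_{ii}\big)_{i=1}^K\in\psi_h+\mathcal U\qquad\text{for $Q_h$-almost all } r \text{ and all } h
\tag{2.3}
$$

In this case we may take $d=\dim\mathcal U$, and we set $A_h(r)=0$ on the exceptional null sets.

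If the one-period laws belong to an exponential family with $p$ natural parameters that do not vary over time, then (2.3) holds with $d\le p+1$. For example, lognormal models with a common covariance of log-returns and $p$ uncertain factor premia have $d\le p+1$, however large $N$ and $K$ may be.

## 3 LOT REFORMULATION

A *lot* is an amount of money invested in a single asset. A *move* is a pair consisting of the new asset and the fraction of value retained. A lot in asset $n$ has the following moves:

- it may be held, which is the move $(n,1)$;
- it may be switched to an asset $m\ne n$, which is the move $(m,\kappa)$;
- if $\kappa<1$, it may be written off, which is the move $(n,0)$.

Let $U$ be an auxiliary random element that is independent of the returns and has the same law under $Q$ and all models. Its choice is part of the strategy. Put $\mathcal G_h=\sigma(U,\xi^h)$.

An *$L$-lot strategy* uses $U$ to draw initial assets $n_0^1,\dots,n_0^L$ independently from the distribution $w^0$. In period $h$ it selects a $\mathcal G_{h-1}$-measurable joint move $a_h=((n_h^l,\phi_h^l))_{l=1}^L$. The values of the lots and the excess wealth are:

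$$
W_0^l=1,\qquad W_h^l=\phi_h^l\,\xi_{n_h^l,h}\,W_{h-1}^l,\qquad Y^u=\frac1L\sum_{l=1}^LW_H^l-B_H
$$

We collect these quantities in the vector $z_h=(1,B_h,W_h^1,\dots,W_h^L)$. It satisfies $z_h=\Gamma(a_h,\xi_h)z_{h-1}$, where $\Gamma(a,r)$ is diagonal with entries $1,r_N,\phi^1r_{n^1},\dots,\phi^Lr_{n^L}$. With $u_0=(1,0,\dots,0)$ and $u=(0,-1,1/L,\dots,1/L)$, we have $u_0^\top z_H=1$ and $u^\top z_H=Y^u$.

**LEMMA 3.1** *Every $L$-lot strategy determines a strategy $\hat x$, independent of $P$, whose excess wealth is $\hat Y=\mathrm E_P(Y^u\mid\mathcal F)$. In particular, $\mathrm E_P(\hat Y)=\mathrm E_P(Y^u)$ and $\operatorname{Var}_P(\hat Y)\le\operatorname{Var}_P(Y^u)$ for all $P\in\mathcal A$.*

**PROOF** Per unit of value, each move is a trade allowed by (2.1). Holding corresponds to $b=s=0$, switching to $s=e_n$ and $b=\kappa e_m$, and writing off to $s=e_n/(1-\kappa)$ and $b=\kappa s$.

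Multiply the unit trade of lot $l$ by $W_{h-1}^l/L$ and sum over $l$. This gives a process $x^u$ of holdings and trades that satisfies (2.1) for every value of $U$. Its initial portfolio is $L^{-1}\sum_le_{n_0^l}$.

For a fixed return path, $x^u$ takes finitely many values, and (2.1) is linear in $x^u$. Integrating over $U$ therefore preserves (2.1), non-negativity and non-anticipativity, and it yields the initial portfolio $w^0$. The integral $\hat x$ is a version of $\mathrm E_P(x^u\mid\mathcal F)$ for every $P$. The variance inequality is Jensen's. □

Conversely, a single randomized lot can reproduce any strategy on average.

**LEMMA 3.2** *For every strategy there is a one-lot strategy with $\mathrm E_P(W_H\mid\mathcal F)=e^\top w_{H+1}^-$ for all $P\in\mathcal A$.*

**PROOF** Fix a period and omit its index. Let $\bar s$ and $\bar b$ be the positive parts of $w^--w^+$ and $w^+-w^-$. Then $b-\bar b=s-\bar s=\min\{b,s\}$ componentwise, and hence:

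$$
e^\top\bar b=\kappa\,e^\top\bar s-(1-\kappa)\,e^\top\min\{b,s\}\le\kappa\,e^\top\bar s
$$

Equality holds if $\kappa=1$.

A lot in an asset $n$ with $\bar s_n=0$ is held. Otherwise $0<\bar s_n\le w_n^-$ and $\bar b_n=0$. Using fresh randomization, we then hold the lot with probability $1-\bar s_n/w_n^-$ and switch it to $m$ with probability:

$$
\frac{\bar s_n}{w_n^-}\cdot\frac{\bar b_m}{\kappa\,e^\top\bar s}
$$

With the remaining probability, which vanishes if $\kappa=1$, we write it off.

These probabilities depend only on the past returns and the current asset. If the conditional expectation of the lot's position given $\mathcal F$ is $w^-$ before the move, it is therefore $w^--\bar s+\bar b=w^+$ afterwards. Multiplication by the returns preserves this correspondence, and initially it holds by the choice of $n_0$. The claim follows by induction. □

**LEMMA 3.3** *Under (A1) and (A2), each coordinate of $z_H$ has second moment at most $M$ under each model. If $Y$ is the excess wealth of a strategy or of a lot strategy, then $|\mathrm E_P(Y)|\le\sqrt M$ and $\mathrm E_P(Y^2)\le2M$.*

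**PROOF** For each coordinate $k$, the bound (2.2) implies:

$$
\mathrm E_Q\big(f_h(I_P)z_{k,h}^2\mid\mathcal G_{h-1}\big)\le m_{P,h}\,f_{h-1}(I_P)z_{k,h-1}^2
$$

Since $z_{k,0}\le1$, the first claim follows. By Jensen's inequality and Lemma 3.2, $Y$ is in both cases a difference of two non-negative variables with second moments at most $M$. This gives the other claims. □

The next lemma shows that an $L$-lot strategy can be moved towards any given strategy by exchanging one lot. The error is of order $1/L^2$, while the progress is of order $1/L$.

**LEMMA 3.4** *Assume (A1) and (A2), and let $L\ge2$. Let $Y^u$ be the excess wealth of an $L$-lot strategy and $Y^*$ that of a strategy. There is an $L$-lot strategy whose excess wealth $Y'$ satisfies, for every $P\in\mathcal A$:*

$$
\mathrm E_P(Y')=\Big(1-\frac1L\Big)\mathrm E_P(Y^u)+\frac1L\mathrm E_P(Y^*)
$$

*Moreover, whenever $|c|\le\sqrt M$ and $|c-\mathrm E_P(Y^u)|\le\eta$, we have:*

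$$
\mathrm E_P\big((Y'-c)^2\big)\le\Big(1-\frac1L\Big)\operatorname{Var}_P(Y^u)+\frac1L\operatorname{Var}_P(Y^*)+\frac{2M}{L^2}+\eta^2+\frac{4\eta\sqrt M}{L}
$$

**PROOF** Let $W^*$ be the terminal value of the lot that Lemma 3.2 associates with $Y^*$, run with independent randomization. Draw an independent uniform index $\ell\in\{1,\dots,L\}$ and replace lot $\ell$ by this new lot. The other lots make the same moves as before, which is possible because these moves are functions of $U$ and the past returns. The initial assets remain independent with law $w^0$, so we obtain an $L$-lot strategy.

With $U$ denoting the original randomization, we have:

$$
Y'=Y^u+\frac{W^*-W_H^\ell}{L},\qquad \mathrm E_P(W^*-W_H^\ell\mid U,\xi^H)=Y^*-Y^u
$$

This proves the formula for the mean. It also gives:

$$
\mathrm E_P\big((Y'-c)^2\big)=\Big(1-\frac2L\Big)\mathrm E_P\big((Y^u-c)^2\big)+\frac2L\mathrm E_P\big((Y^u-c)(Y^*-c)\big)+\frac{\mathrm E_P\big((W^*-W_H^\ell)^2\big)}{L^2}
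$$

The first expectation on the right is at most $\operatorname{Var}_P(Y^u)+\eta^2$. The second equals the covariance of $Y^u$ and $Y^*$ plus the product of the means of $Y^u-c$ and $Y^*-c$. By Lemma 3.3, it is therefore at most:

$$
\tfrac12\operatorname{Var}_P(Y^u)+\tfrac12\operatorname{Var}_P(Y^*)+2\eta\sqrt M
$$

The third is at most $2M$, since both lot values are non-negative. Adding the three bounds completes the proof. □

## 4 APPROXIMATION

We now construct a finite lattice on which the first two moments of every $L$-lot strategy can be computed to high accuracy. Both $f_h$ and $z_h$ are unbounded. We therefore round only their directions and absorb their lengths into a weight, so that no tail of the return distribution has to be cut off.

Fix $L\ge2$ and $\tau\in(0,1]$, and set:

$$
\gamma=\frac{\tau}{20LM},\qquad R=\left\lceil\frac{2HM^3K(L+2)^2(D+4L+4)}{\gamma}\right\rceil,\qquad\theta=\frac{D+4L+4}{R}
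$$

Let $Z$ be the set of probability vectors in $\mathbb R^{L+2}$ whose entries are multiples of $1/R$. We round a probability vector to $Z$ by rounding its first $L+1$ entries down and adjusting the last. This changes it by at most $2(L+1)/R$ in the norm $|\cdot|$.

The sets $\Lambda_h$ of rounded beliefs are defined recursively, starting from $\Lambda_0=\{\lambda_0\}$ with $\lambda_0=f_0/K$. Consider all vectors:

$$
\lambda'=\frac{A_h(r)\lambda}{|A_h(r)\lambda|},\qquad\lambda\in\Lambda_{h-1},\quad r\in\mathbb R^N_+,\quad A_h(r)\lambda\ne0
$$

Group them according to the integer vector $\lfloor R\lambda'\rfloor$, and let $\Lambda_h$ contain one member of each group. We round $\lambda'$ to the chosen member of its group. This changes it by at most $D/R$.

A *node* at time $h\ge1$ is a triple $\nu=(n,\lambda,\zeta)\in\{1,\dots,N\}^L\times\Lambda_h\times Z$. The nodes at time $0$ are the triples $(n,\lambda_0,\zeta_0)$ with $\zeta_0=z_0/|z_0|$.

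**LEMMA 4.1** *At each time there are at most $N^L(R+1)^{L+1}(DR+1)^d$ nodes, and each has at most $(N+1)^L$ joint moves.*

**PROOF** Only the bound $(DR+1)^d$ on the number of elements of $\Lambda_h$ needs proof. It is immediate if $d=D$.

Under (2.3), induction shows that $\log\lambda\in\psi_1+\dots+\psi_h+\mathcal U$ for every $\lambda\in\Lambda_h$. Indeed, $\log\lambda_0$ is a multiple of $e$, and normalization only adds a multiple of $e$. The group of $\lambda$ is determined by which of the $DR$ inequalities:

$$
\log\lambda_i\ge\log(k/R),\qquad1\le i\le D,\quad1\le k\le R
$$

it satisfies. Lower all thresholds slightly, so that the finitely many elements of $\Lambda_h$ keep their patterns and lie on no boundary. They then occupy distinct cells of an arrangement of at most $DR$ hyperplanes in a $d$-dimensional affine space. Such an arrangement has at most $\sum_{k\le d}\binom{DR}{k}\le(DR+1)^d$ full-dimensional cells (Matoušek (2002, Section 6.1)). □

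For a node $\nu=(n,\lambda,\zeta)$ at time $h-1$, a joint move $a$ and a return $r$, define:

$$
g_h(\nu,a,r)=|A_h(r)\lambda|\;|\Gamma(a,r)\zeta|^2
$$

The successor node $F_h(\nu,a,r)$ consists of the assets after the move and the normalized and rounded versions of $A_h(r)\lambda$ and $\Gamma(a,r)\zeta$. If $g_h=0$, we use fixed elements of $\Lambda_h$ and $Z$ instead. The coefficients of the lattice are the one-period integrals:

$$
q_h(\nu'\mid\nu,a)=\int g_h(\nu,a,r)\,1_{\{F_h(\nu,a,r)=\nu'\}}\,Q_h(dr)
$$

They are finite by (2.2).

Every $L$-lot strategy generates nodes $\nu_h=(n_h,\lambda_h,\zeta_h)$ and weights $\omega_h$ through:

$$
\nu_h=F_h(\nu_{h-1},a_h,\xi_h),\qquad\omega_0=K|z_0|^2,\qquad\omega_h=\omega_{h-1}\,g_h(\nu_{h-1},a_h,\xi_h)
$$

Its *flow* $y$ is the collection of the numbers:

$$
y_h(\nu,a)=\mathrm E_Q\big(\omega_{h-1}1_{\{\nu_{h-1}=\nu,\,a_h=a\}}\big),\qquad\bar y_h(\nu)=\mathrm E_Q\big(\omega_h1_{\{\nu_h=\nu\}}\big)
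$$

Let $\mathcal Y$ be the polytope of non-negative solutions of:

$$
\begin{gathered}
\bar y_0(n,\lambda_0,\zeta_0)=\omega_0\prod_{l=1}^Lw^0_{n^l},\qquad\sum_ay_h(\nu,a)=\bar y_{h-1}(\nu)\\
\bar y_h(\nu')=\sum_{\nu,a}q_h(\nu'\mid\nu,a)\,y_h(\nu,a)
\end{gathered}
\tag{4.1}
$$

**LEMMA 4.2** *The flow of every $L$-lot strategy belongs to $\mathcal Y$. Conversely, each $y\in\mathcal Y$ is the flow of the strategy that draws $a_h$, with fresh randomization, from:*

$$
\pi_h(a\mid\nu_{h-1})=\frac{y_h(\nu_{h-1},a)}{\bar y_{h-1}(\nu_{h-1})}
$$

*Where the denominator vanishes, all lots are held.*

**PROOF** The first two equations in (4.1) follow from the definitions. The third holds because, under $Q$, the return $\xi_h$ has law $Q_h$ and is independent of $\mathcal G_{h-1}$.

For the converse, suppose that the flow of the stated strategy agrees with $\bar y_{h-1}$. The randomization in period $h$ is independent of $(\omega_{h-1},\nu_{h-1})$. The flow therefore assigns the value $\pi_h(a\mid\nu)\bar y_{h-1}(\nu)=y_h(\nu,a)$ to $(\nu,a)$. By (4.1), it also agrees with $\bar y_h$. Induction completes the proof. □

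For $\alpha,\alpha'\in\mathbb R^{L+2}$, we introduce the following linear function of $y$, in which the sum runs over the terminal nodes:

$$
\langle\alpha,\alpha'\rangle_{P,y}=\sum_{\nu=(n,\lambda,\zeta)}\bar y_H(\nu)\,\lambda(I_P)\,(\alpha^\top\zeta)(\alpha'^\top\zeta)
$$

**LEMMA 4.3** *Under (A1) and (A2), every $L$-lot strategy with flow $y$ satisfies, for all $P\in\mathcal A$:*

$$
\Big|\mathrm E_P\big((\alpha^\top z_H)(\alpha'^\top z_H)\big)-\langle\alpha,\alpha'\rangle_{P,y}\Big|\le\frac\gamma M\,\|\alpha\|_\infty\|\alpha'\|_\infty
$$

**PROOF** Consider the arrays:

$$
T_h=f_h\otimes z_h\otimes z_h,\qquad\tilde T_h=\omega_h\,\lambda_h\otimes\zeta_h\otimes\zeta_h
$$

and the linear map $\Phi_h=A_h(\xi_h)\otimes\Gamma(a_h,\xi_h)\otimes\Gamma(a_h,\xi_h)$. Then $T_0=\tilde T_0$ and $T_h=\Phi_hT_{h-1}$.

If $\omega_h=0$, both $\tilde T_h$ and $\Phi_h\tilde T_{h-1}$ vanish. Otherwise $\Phi_h\tilde T_{h-1}=\omega_h\,\lambda'\otimes\zeta'\otimes\zeta'$, where $\lambda'$ and $\zeta'$ are the probability vectors that are rounded to $\lambda_h$ and $\zeta_h$. Changing one factor at a time, we find:

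$$
|\tilde T_h-\Phi_h\tilde T_{h-1}|\le\omega_h\big(|\lambda_h-\lambda'|+2|\zeta_h-\zeta'|\big)\le\theta\,|\Phi_h\tilde T_{h-1}|
\tag{4.2}
$$

To follow the propagation of these errors, we use the weighted norms:

$$
\|T\|_h=\sum_{P\in\mathcal A}\Big(\prod_{h'>h}m_{P,h'}\Big)\sum_{i\in I_P}\sum_{k,k'}|T_{ikk'}|
$$

They satisfy $|T|\le\|T\|_h\le M|T|$. The matrix $A_h$ does not mix the regimes of different models. Hence the triangle inequality and (2.2) show that every $\mathcal G_{h-1}$-measurable array $T$ satisfies:

$$
\mathrm E_Q\big(\|\Phi_hT\|_h\mid\mathcal G_{h-1}\big)\le\|T\|_{h-1}
\tag{4.3}
$$

Put $\sigma_h=\mathrm E_Q\|\tilde T_h\|_h$ and $\delta_h=\mathrm E_Q\|\tilde T_h-T_h\|_h$. From (4.2) and (4.3) we obtain:

$$
\sigma_h\le(1+M\theta)\sigma_{h-1},\qquad\delta_h\le\delta_{h-1}+M\theta\,\sigma_{h-1}
$$

Moreover, $\delta_0=0$, $\sigma_0\le MK(L+2)^2$ and $HM\theta\le1$. By the choice of $R$, it follows that:

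$$
\delta_H\le\big((1+M\theta)^H-1\big)\sigma_0\le2HM^2K(L+2)^2\theta\le\gamma/M
$$

The two quantities compared in the lemma are the $Q$-expectations of $\sum_{i\in I_P}\sum_{k,k'}\alpha_k\alpha'_{k'}T_{ikk'}$ for $T=T_H$ and $T=\tilde T_H$. Their difference is thus at most $\|\alpha\|_\infty\|\alpha'\|_\infty\delta_H$ in absolute value. □

Since $\|u-cu_0\|_\infty\le\sqrt M$ for $|c|\le\sqrt M$, Lemma 4.3 yields for every such $c$:

$$
\begin{aligned}
\big|\mathrm E_P(Y^u)-\langle u,u_0\rangle_{P,y}\big|&\le\gamma\\
\big|\mathrm E_P\big((Y^u-c)^2\big)-\langle u-cu_0,u-cu_0\rangle_{P,y}\big|&\le\gamma
\end{aligned}
\tag{4.4}
$$

For a vector of centers $c\in[-\sqrt M,\sqrt M]^K$, we define the linear program:

$$
\begin{aligned}
\underset{t\in\mathbb R,\ y\in\mathcal Y}{\text{minimize}}\quad&t\\
\text{s.t.}\quad&\langle u-c_Pu_0,\,u-c_Pu_0\rangle_{P,y}+\gamma\le t&&\forall P\in\mathcal A\\
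&\langle u,u_0\rangle_{P,y}\ge\rho+\gamma&&\forall P\in\mathcal A
\end{aligned}
\tag{$\mathcal L(c)$}
$$

Its feasibility does not depend on $c$. If it is feasible, it is solvable, because $\mathcal Y$ is compact.

The variance is a concave function of the first two moments, so optimizing jointly over $y$ and $c$ is not a convex problem. A search over all centers would take time exponential in $K$. Instead, we update the centers iteratively. Set $c^1=0$ and:

$$
J=1+\lceil L\log(6M/\tau)\rceil
$$

For $j=1,\dots,J$, let $(t_j,y^j)$ solve $\mathcal L(c^j)$. Obtain $c_P^{j+1}$ by projecting $\langle u,u_0\rangle_{P,y^j}$ onto $[-\sqrt M,\sqrt M]$ and rounding towards zero to a multiple of $\gamma$. Finally, let $\hat x$ be the strategy that Lemmas 4.2 and 3.1 associate with $y^J$, and let $\hat Y$ be its excess wealth.

Lemma 3.4 ensures that this iteration approaches the global optimum. This is our main result.

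**THEOREM 4.4** *Assume (A1) and (A2), and let $L\ge2$ and $\tau\in(0,1]$.*

*(i) If $\mathcal P(\rho+\tau)$ is feasible, then so is $\mathcal L(0)$.*

*(ii) If $\mathcal L(0)$ is feasible, then $\hat x$ is independent of $P\in\mathcal A$, is feasible in $\mathcal P(\rho)$, and satisfies:*

$$
v(\rho)\le\max_{P\in\mathcal A}\operatorname{Var}_P(\hat Y)\le t_J\le v(\rho+\tau)+\frac{2M}{L}+\tau
\tag{4.5}
$$

*(iii) Each of the $J$ linear programs has at most $(NHDLM/\tau)^{C(L+d)}$ variables and constraints, where $C$ is a universal constant.*

**PROOF** Suppose that $Y^*$ is the excess wealth of a strategy that is feasible in $\mathcal P(\rho+\tau)$. Run $L$ independently randomized copies of the lot from Lemma 3.2. The resulting excess wealth has mean at least $\rho+\tau\ge\rho+2\gamma$ under every model. By Lemma 4.2 and (4.4), its flow satisfies the return constraints of $\mathcal L(0)$. This proves (i).

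Now assume that $\mathcal L(0)$ is feasible, and let $Y_j$ be the excess wealth of the lot strategy associated with $y^j$. The constraints of $\mathcal L(c^j)$ and (4.4) imply, for all $P\in\mathcal A$:

$$
\mathrm E_P(Y_j)\ge\rho,\qquad\operatorname{Var}_P(Y_j)\le\mathrm E_P\big((Y_j-c_P^j)^2\big)\le t_j
\tag{4.6}
$$

For $j=J$, Lemma 3.1 shows that $\hat x$ is feasible and gives the first two inequalities in (4.5).

The last inequality is trivial if $v(\rho+\tau)=+\infty$. Otherwise, take any $Y^*$ as above and put $v^*=\max_P\operatorname{Var}_P(Y^*)$. By Lemma 3.3 and (4.4), we have $t_1\le2M+2\gamma\le3M$.

Fix $j<J$. Since $\mathrm E_P(Y_j)$ lies in $[-\sqrt M,\sqrt M]$, the update of the centers ensures that $|c_P^{j+1}-\mathrm E_P(Y_j)|\le2\gamma$. Apply Lemma 3.4 to $Y_j$ and $Y^*$ with $\eta=2\gamma$. Under every model, the new lot strategy has mean at least $\rho+\tau/L\ge\rho+2\gamma$. Its flow therefore satisfies the return constraints of $\mathcal L(c^{j+1})$. Its objective value exceeds the largest of the moments $\mathrm E_P((Y'-c^{j+1}_P)^2)$ by at most $2\gamma$, again by (4.4). Together with (4.6), this gives:

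$$
t_{j+1}\le\Big(1-\frac1L\Big)t_j+\frac{v^*}{L}+\frac{2M}{L^2}+4\gamma^2+\frac{8\gamma\sqrt M}{L}+2\gamma
$$

Summing the geometric series, we obtain:

$$
t_J\le3M\Big(1-\frac1L\Big)^{J-1}+v^*+\frac{2M}{L}+\big(4L\gamma^2+8\gamma\sqrt M+2L\gamma\big)
$$

The first term is at most $\tau/2$ by the choice of $J$. The last bracket is at most $\tau/200+\tau/5+\tau/10<\tau/2$. Taking the infimum over $Y^*$ proves (ii).

Assertion (iii) follows from Lemma 4.1, since $K\le D$ and $R$ is bounded by a fixed polynomial in $H$, $D$, $L$, $M$ and $1/\tau$. □

The strategy $\hat x$ is deterministic, is defined on every return path, and requires no reoptimization. To evaluate it, let $\pi_h$ be derived from $y^J$ and put $\mu_h^l(\nu)=\mathrm E(W_h^l1_{\{\nu_h=\nu\}}\mid\mathcal F)$. Initially $\mu_0^l=\bar y_0/\omega_0$, and afterwards:

$$
\mu_h^l(\nu')=\sum_{(\nu,a):\,F_h(\nu,a,\xi_h)=\nu'}\mu_{h-1}^l(\nu)\,\pi_h(a\mid\nu)\,\phi^l\,\xi_{n^l,h}
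\tag{4.7}
$$

Here $(n^l,\phi^l)$ is the $l$th component of $a$. The trade in period $h$ is the sum of the unit trades from Lemma 3.1, weighted by $\mu_{h-1}^l(\nu)\pi_h(a\mid\nu)/L$. Although each lot holds a single asset, $\hat x$ may hold all of them.

If the return target has some slack, the shift in (4.5) can be removed, and we obtain a lower bound on $v(\rho)$ as well.

**COROLLARY 4.5** *Assume (A1) and (A2). Let $\varepsilon,\Delta\in(0,1]$, and suppose that $\mathcal P(\rho+\Delta)$ is feasible. With $L=\lceil4M/\varepsilon\rceil$ and $\tau=\varepsilon\Delta/(6M)$, the strategy $\hat x$ is feasible in $\mathcal P(\rho)$ and:*

$$
t_J-\varepsilon\le v(\rho)\le\max_{P\in\mathcal A}\operatorname{Var}_P(\hat Y)\le t_J
$$

*The linear programs have total size $(NHDM/(\varepsilon\Delta))^{O(d+M/\varepsilon)}$.*

*Suppose in addition that the laws $G_h$ are given by finite lists of atoms and that all data are rational. For fixed $\varepsilon$, $d$ and $M$, the bound $t_J$ and the trades of $\hat x$ along any given rational path can then be computed deterministically in time polynomial in the input length and $1/\Delta$.*

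**PROOF** Convexity of $v$ and Lemma 3.3 give:

$$
v(\rho+\tau)\le v(\rho)+\frac\tau\Delta\,v(\rho+\Delta)\le v(\rho)+\frac\varepsilon3
$$

Since $2M/L\le\varepsilon/2$ and $\tau\le\varepsilon/6$, the inequalities and the size estimate follow from Theorem 4.4.

For finite lists, set $A_h=0$ outside the atoms. The sets $\Lambda_h$ are then found by enumeration. Each of their elements is a normalized product of at most $H$ rational matrices with $f_0$, so it has polynomial length. The coefficients $q_h$ are finite sums of numbers of polynomial length, and the centers are bounded multiples of $\gamma$. Each linear program can thus be set up and solved in polynomial time (Khachiyan (1979)). The same is true of the recursion (4.7). □

**REMARK 4.6** Suppose that the target rules out an expected loss, that is, $\rho+\mathrm E_P(B_H)\ge1$ for all $P$. Then $2M/L$ may be replaced by $4(M-1)/L$ in (4.5). Indeed, in each application of Lemma 3.4, both $W^*$ and $W_H^\ell$ have mean at least $1$. Each is therefore within mean square distance $M-1$ of the constant $1$, so that $\mathrm E_P((W^*-W_H^\ell)^2)\le4(M-1)$. This is the sharper bound when drifts and volatilities are small.

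## 5 LIMITS OF APPROXIMATION

The exponent in Corollary 4.5 is the sum of a term of order $1/\varepsilon$ and a term of order $d$. We show that each is necessary, up to logarithmic factors, for a class of schemes that contains ours. The arguments are of the kind used in one-way communication complexity. They do not establish computational hardness.

For the first example, take $H=2$, $\beta=0$, $\kappa=1/2$ and $w^0=e/N$. There is a single model, under which all $2N$ returns are independent and uniform on $\{0,2\}$. Thus $M=4$ and $d=1$. Put $\Delta=1/(288N)$ and $\rho=1-\Delta$. The buy-and-hold strategy has mean $1$ and variance $3/N$, so $\mathcal P(\rho+\Delta)$ is feasible and $v(\rho)\le3/N$.

**PROPOSITION 5.1** *In this instance, let $w^u$ be a non-negative, square-integrable function of $(\xi_1,U)$ with values in the union of $S$ fixed rays from the origin. Suppose that $\hat w=\mathrm E(w^u\mid\xi_1)$ is the portfolio $w_2^+$ of a strategy that is feasible in $\mathcal P(\rho)$. If $S\le\exp(N/8)/(2N+2)$, then:*

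$$
\operatorname{Var}(\xi_2^\top w^u)\ge v(\rho)+\frac1{16N}
$$

**PROOF** Let $w^\circ=\xi_1/N$ be the buy-and-hold portfolio. A trade with sales $s$ costs $e^\top s/2$ and changes the portfolio by at most $3e^\top s/2$ in the norm $|\cdot|$. All returns have mean $1$, so feasibility limits the expected total cost to $\Delta$. Hence $\mathrm E|\hat w-w^\circ|\le3\Delta$.

Associate with $x\in\mathbb R^N_+$ the pattern in $\{0,2\}^N$ that equals $2$ exactly where $x_n>1$. At most $N+1$ patterns occur along any ray. If $\|x-\xi_1\|_2^2\le N/4$, then $\xi_1$ differs from the pattern of $x$ in at most $N/4$ coordinates. For a fixed pattern, this has probability at most $\exp(-N/8)$ by Hoeffding's inequality. A union bound shows that $\|Nw^u-\xi_1\|_2^2>N/4$ with probability at least $1/2$. Therefore:

$$
\mathrm E\|w^u-w^\circ\|_2^2\ge\frac1{8N}
$$

Since $\xi_2$ is independent of $w^u$, with mean $e$ and identity covariance, we have:

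$$
\operatorname{Var}(\xi_2^\top w^u)=\mathrm E\|w^u\|_2^2+\operatorname{Var}(e^\top w^u)
$$

Using $\|w^\circ\|_\infty\le2/N$ and $|e^\top w^\circ-1|\le1$, we bound the two terms as follows:

$$
\begin{aligned}
\mathrm E\|w^u\|_2^2&=\mathrm E\|w^\circ\|_2^2+2\,\mathrm E\big((\hat w-w^\circ)^\top w^\circ\big)+\mathrm E\|w^u-w^\circ\|_2^2\ge\frac2N-12\Delta+\frac1{8N}\\
\operatorname{Var}(e^\top w^u)&\ge\operatorname{Var}(e^\top\hat w)\ge\operatorname{Var}(e^\top w^\circ)+2\operatorname{Cov}\big(e^\top w^\circ,e^\top(\hat w-w^\circ)\big)\ge\frac1N-6\Delta
\end{aligned}
$$

The sum is at least $3/N+1/(16N)$. □

Proposition 5.1 applies to our scheme, where $t_J\ge\operatorname{Var}(\xi_2^\top w^u)$ and the pooled portfolio $w^u$ takes at most $(3N+1)^L$ values. It also applies to the trees of Kuhn *et al* (2009), with $S$ the number of nodes after the first period. Their rounding of $\xi_2$ preserves the conditional mean and can only increase the variance.

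For accuracy $\varepsilon=1/(32N)$, either method thus needs $\exp(\Omega(1/\varepsilon))$ portfolio compositions. On the same instance, Corollary 4.5 gives programs of size $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$.

For the second example, let $K\ge2$, $N=2$, $H=2K$, $\beta=0$, $\kappa=1$ and $w^0=e_1$. Asset 1 always returns $1$. Under model $k\in\{1,\dots,K\}$, the returns of asset 2 are independent and have the following laws, where $1\le i\le K$:

- in period $i$ the return is $1$ or $1/2$, and it equals $1$ with certainty if $i=k$ and with probability $1/16$ otherwise;
- in period $K+i$ the return is $2$ if $i=k$, and $1-1/K$ otherwise.

Here $M=4$ and $d=K$.

**PROPOSITION 5.2** *In this instance, $\mathcal P(15/8)$ is feasible. Consider a lot strategy, with any number of lots, whose choices of assets after period $K$ depend on $\xi^K$ only through a function of $(\xi^K,U)$ with $S$ possible values. If $\mathrm E_P(Y^u)\ge29/16$ for all $P\in\mathcal A$, then $\log S\ge2^{-17}K$.*

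**PROOF** Let $X_i$ indicate that asset 2 returns $1$ in period $i\le K$. Consider the strategy that invests everything in asset 2 in the periods $K+i$ with $X_i=1$, and in asset 1 at all other times. By Bernoulli's inequality, its wealth under model $k$ is at least $2(1-K^{-1}\sum_{i\ne k}X_i)$. The mean is therefore at least $15/8$.

Now fix one lot of the given lot strategy. Its value after period $K$ is at most $1$. Let $\chi_i\in\{0,1\}$ indicate whether it chooses asset 2 in period $K+i$ if the return $2$ has not yet occurred. Given $U$, the vector $\chi$ takes at most $S$ values. Under model $k$, the terminal value of the lot is at most:

$$
V_k(\chi)=(1+\chi_k)\prod_{i<k}\Big(1-\frac{\chi_i}K\Big)\in[0,2]
$$

By telescoping, every $\chi$ satisfies:

$$
\frac1K\sum_kV_k(\chi)\le2-\prod_{i=1}^K\Big(1-\frac{\chi_i}K\Big)\le\frac74
$$

Let $\mathrm E_0$ denote expectation when all $X_i$ are independent with mean $1/16$. Relative to this law, $(X,U)$ has density $16X_k$ under model $k$. Averaged over the models, the expected terminal value of the lot is thus at most:

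$$
\frac74+\mathrm E_0\Big(\frac1K\sum_k(16X_k-1)V_k(\chi)\Big)
$$

For fixed $\chi$, the expression inside the expectation is a sum of $K$ independent centered terms, each with range at most $32/K$. By Hoeffding's lemma it is sub-Gaussian with variance factor $256/K$. The expected maximum of $S$ such variables is at most $16\sqrt{2\log(S)/K}$ (Boucheron *et al* (2013, Sections 2.3 and 2.5)).

We apply this bound conditionally on $U$ and then average over the lots. The target $29/16$ forces $16\sqrt{2\log(S)/K}\ge1/16$, which is the claim. □

The strategies of Lemma 4.2 remember the past only through the current node. On this instance, any lattice with that property needs $\exp(\Omega(d))$ nodes merely to attain a target with constant slack. For fixed accuracy, Corollary 4.5 gives programs of size $\exp(O(d\log d))$.

### Concluding remarks

For the robust mean-variance problem with proportional costs and no short sales, we have retained the guaranteed bound and the implementable strategy of Kuhn *et al* (2009). We have added an explicit error estimate and admitted unbounded and regime-switching returns. When the return target has slack and $\varepsilon$, $d$ and $M$ are fixed, the linear programs grow only polynomially with the numbers of assets, periods and models.

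The degree of the polynomial is large, and we make no claim of practical efficiency. For continuous distributions, the one-period integrals $q_h$ are taken as given, as are the branching probabilities of a tree. If all expected returns are uncertain separately, as in the experiments of Kuhn *et al* (2009), then $d$ grows with $N$. In that case our bound remains polynomial in the horizon and the number of models, but not in the number of assets. Autoregressive returns are not covered. Whether a method outside the classes of Section 5 can also be polynomial in $1/\varepsilon$ remains open.
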